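\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\restatedname}{}
\newtheorem*{restatedinner}{\restatedname}
\newenvironment{restated}[1]
  {\renewcommand{\restatedname}{#1}\begin{restatedinner}}
  {\end{restatedinner}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{LPGD without Hessians:\\ An Elementary Proof of Convergence to the True Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
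A solver inside a learning pipeline can be differentiated by calling it a second time on a perturbed cost.
The main theorem on \emph{Lagrangian Proximal Gradient Descent} (LPGD) states that the resulting finite difference converges to the true gradient.
Existing arguments combine an envelope theorem with the symmetry of second derivatives, or differentiate the optimality conditions.
We give a short proof that uses none of these tools: we sum a single saddle-point inequality around a parallelogram.
The original proof differentiates both the primal and the dual solution, whereas ours needs only a Lipschitz bound on the dual solution at one point.
A polynomial example shows that continuity of the dual solution alone is not enough.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Many learned models make their predictions by solving an optimization problem.
To train such a model, one needs the gradient of a loss with respect to the parameters of that problem.
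\emph{Lagrangian Proximal Gradient Descent} (LPGD), due to \citet{paulus2024}, estimates it with one additional solver call, in which the linear cost is shifted by $\tau$ times the loss gradient.
Their main theorem (Theorem~6.3) says that the estimate becomes exact as $\tau\to0$.

The original proof passes through the Hessian of the optimal value.
An envelope theorem identifies the gradient of the optimal value, and Schwarz's theorem transposes the derivative of that gradient.
These two cited results carry the whole argument; the second is in fact a special case of the statement being proved (Example~\ref{ex:schwarz}).
The argument also needs the optimal value to be differentiable on a neighborhood, which does not follow from differentiability of the solution at a point (Example~\ref{ex:kinks}).

Our contribution is a proof that replaces both results by one two-line inequality.
We sum this inequality around a parallelogram and find that a linear form, the error of the LPGD update, is asymptotically bounded by a quadratic form.
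The error must therefore vanish.
Only first-order calculus and Riemann sums are used, the feasible sets are arbitrary, and the lower and upper updates are treated at once.

The proof also clarifies the hypothesis.
The statement in \citet{paulus2024} asks for a differentiable selection of the optimizer and denotes it by $x^*$, while the proof differentiates the primal-dual pair $(x^*,y^*)$.
We prove the theorem for a differentiable pair, and more generally whenever $x^*$ is differentiable and $y^*$ is calm at the given point.
If the statement is read as requiring only continuity of $y^*$, it is false (Example~\ref{ex:dual}).
It becomes true again when $x^*$ is $\cC^1$ near the point (Proposition~\ref{prop:smooth}).

\section{Related work}\label{sec:related}

Computing a gradient by perturbing a solver goes back at least to \citet{domke2010}, who treats regularized linear programs.
Equilibrium propagation \citep{scellier2017} obtains such a formula for smooth energies by exchanging two derivatives of the equilibrium energy; see \citet{zucchet2022} for a review.
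The proof of \citet{paulus2024}, which is the closest work, follows the same route for saddle points and takes its envelope theorem from \citet{oyama2018}.

A second line of work differentiates the KKT system \citep{kornowski2024,zhao2026}.
It yields an error of order $\tau$, but assumes strong convexity and linearly independent constraints, so it does not cover the general statement.

The ingredients of our proof are classical.
The comparison of two saddle points in Lemma~\ref{lem:exchange}, and integral formulas like that of Lemma~\ref{lem:average}, underlie the envelope theorems of \citet{milgrom2002}.
In equilibrium propagation, the same average appears as the Lyapunov function of \citet{scellier2022}.
The parallelogram comes from the textbook proof of the Schwarz--Young theorem \citep{dieudonne1960}.
Recovering a slope from function values by a short sideways step is a standard device for convex functions \citep[e.g.][Section~5]{azagra2023}.
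What we add is that these first steps, combined directly, already give the result, so that the theorems usually built from them can be skipped.

\section{Problem Setup}\label{sec:setup}

We work in the setting of \citet{paulus2024}.
Let $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ be arbitrary sets, and let
\begin{equation}\label{eq:lagrangian}
  \lag(x,y,w)=\ip{x}{c}+\Omega(x,y,v),\qquad w=(c,v)\in\R^k,
\end{equation}
be a $\cC^1$ \emph{Lagrangian}.
We denote its partial gradient in the parameters by $\Phi\coloneqq\nabla_w\lag=(x,\nabla_v\Omega)$.

Fix a parameter $w$.
For each $u$ in an open ball $U$ around $w$, the solver returns a primal-dual solution $z^*(u)=(x^*(u),y^*(u))$ of $\min_{x\in\X}\max_{y\in\Y}\lag(x,y,u)$, with optimal value $\lag^*(u)$.
Strong duality is assumed, so $z^*(u)$ is a saddle point:
\begin{equation}\label{eq:saddle}
  \lag(x^*(u),y,u)\le\lag^*(u)\le\lag(x,y^*(u),u)
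  \qquad\text{for all $x\in\X$, $y\in\Y$.}
\end{equation}
The selection $z^*$ is assumed to be continuous at $w$.
Given a $\cC^1$ loss $\ell\colon\R^n\to\R$, the quantity of interest is $\nabla_w\ell(x^*(w))$.

\section{Background: Lagrangian Proximal Gradient Descent}\label{sec:background}

LPGD linearizes the loss at $x^*(w)$. We keep this linearization fixed, drop its additive constant, and write
\begin{equation}
  g\coloneqq\nabla\ell(x^*(w))\in\R^n,\qquad
  d\coloneqq(g,0)\in\R^k,\qquad
  \varphi(u)\coloneqq\ip{g}{x^*(u)}.
\end{equation}
By \eqref{eq:lagrangian}, adding $\tau\ip{g}{x}$ to the Lagrangian shifts its parameter by $\tau d$.
For small $\tau>0$, the \emph{lower Lagrange-Moreau envelope} of the linearized loss is therefore
\begin{equation}\label{eq:envelope}
  \widetilde\ell_\tau(u)
  \coloneqq\min_{x\in\X}\max_{y\in\Y}\Bigl\{\ip{g}{x}+\tfrac1\tau\bigl[\lag(x,y,u)-\lag^*(u)\bigr]\Bigr\}
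  =\tfrac1\tau\bigl[\lag^*(u+\tau d)-\lag^*(u)\bigr].
\end{equation}
The \emph{upper envelope} $\widetilde\ell^{\,\tau}$ is the last expression with $-\tau$ in place of $\tau$.
For small $\tau$ of either sign, put
\begin{equation}\label{eq:G}
  G_\tau\coloneqq\tfrac1\tau\bigl[\Phi(z^*(w+\tau d),w+\tau d)-\Phi(z^*(w),w)\bigr].
\end{equation}
Since $\Phi$ does not depend on $c$, the lower and upper \emph{LPGD updates} of \citet{paulus2024} are exactly
\begin{equation}\label{eq:updates}
  \nabla\widetilde\ell_\tau(w)=G_\tau,\qquad
  \nabla\widetilde\ell^{\,\tau}(w)=G_{-\tau}.
\end{equation}
The updates are actual gradients of the envelopes when $z^*$ is also continuous at $w\pm\tau d$, as assumed in that paper.
We verify this in Appendix~\ref{sec:proofs} for completeness.
The convergence proof works directly with \eqref{eq:G} and does not need this continuity.

\section{Method}\label{sec:method}

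The idea is to estimate increments of $\lag^*$ and never differentiate it.
Increments along a closed path sum to zero, so a bound from one side is all we need.

\subsection{Exchange Inequality}

To compare two parameters, we pair the primal solution of the first with the dual solution of the second.

\begin{lemma}\label{lem:exchange}
For all $a,b\in U$ there is a point $\xi$ on the segment $[a,b]$ such that
\begin{equation}\label{eq:exchange}
  \lag^*(b)-\lag^*(a)\le\ip{\Phi(x^*(a),y^*(b),\xi)}{b-a}.
\end{equation}
\end{lemma}

In the direction $d$, the bound involves only the primal solution, because $\ip{\Phi(x,y,\xi)}{d}=\ip{g}{x}$.
Summing it along a segment shows that the envelope \eqref{eq:envelope} is a moving average of $\varphi$.

\begin{lemma}\label{lem:average}
If $u$ and $u+\tau d$ lie in $U$, then
\begin{equation}\label{eq:average}
  \lag^*(u+\tau d)-\lag^*(u)=\int_0^\tau\varphi(u+td)\,\mathrm{d}t.
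\end{equation}
\end{lemma}

\subsection{Summing around a Parallelogram}

Take a test vector $e\in\R^k$ and a number $\tau\ne0$ such that the corners
\[
  w_0=w,\qquad w_1=w+\tau e,\qquad w_2=w+\tau e+\tau d,\qquad w_3=w+\tau d
\]
lie in $U$, and write $(x_i,y_i)=z^*(w_i)$.
The increments of $\lag^*$ along $w_0\to w_1\to w_2\to w_3\to w_0$ sum to zero.
We apply \eqref{eq:average} to the two sides parallel to $d$ and \eqref{eq:exchange} to the two sides parallel to $e$. This gives
\begin{equation}\label{eq:loop}
  0\le\int_0^\tau\bigl[\varphi(w+\tau e+td)-\varphi(w+td)\bigr]\mathrm{d}t
  \;-\;\tau\,\ip{\Phi(x_2,y_3,\xi')-\Phi(x_0,y_1,\xi)}{e}
\end{equation}
for some $\xi\in[w_0,w_1]$ and $\xi'\in[w_2,w_3]$.
After division by $\tau^2$, the first term approximates the true gradient and the second the LPGD update, both tested against $e$.

\section{Method Analysis}\label{sec:analysis}

Both results of this section come from taking a limit in \eqref{eq:loop}; see Appendix~\ref{sec:proofs}.
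We call $y^*$ \emph{calm} at $w$ if $\|y^*(u)-y^*(w)\|\le M\|u-w\|$ for some $M$ and all $u$ near $w$.
This holds whenever $y^*$ is differentiable at $w$, and trivially when there are no dual variables.
Letting $\tau\to0$ with $e$ fixed gives the main theorem.

\begin{theorem}\label{thm:main}
Suppose that $\lag\in\cC^2$, that $x^*$ is differentiable at $w$, and that $y^*$ is differentiable, or merely calm, at $w$. Then
\begin{equation}\label{eq:main}
  \lim_{\tau\to0}\nabla\widetilde\ell_\tau(w)
  =\nabla_w\ell(x^*(w))
  =\lim_{\tau\to0}\nabla\widetilde\ell^{\,\tau}(w).
\end{equation}
\end{theorem}

Losses that also depend on $y^*$ are treated in Appendix~\ref{sec:general}.
If instead we let $e\to0$ with $\tau$ fixed, we can trade calmness of $y^*$ for more regularity of $x^*$.

\begin{proposition}\label{prop:smooth}
Suppose that $x^*$ is $\cC^1$ near $w$. Then $G_\tau=\frac1\tau\int_0^\tau\nabla\varphi(w+td)\,\mathrm{d}t$ for all small $\tau\ne0$, and \eqref{eq:main} holds.
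\end{proposition}

Three examples describe the scope of the theorem. None of them is used in its proof.

\begin{example}[Schwarz's Theorem]\label{ex:schwarz}
Let $f\in\cC^2(\R^n)$, and let $H$ be the Jacobian of $\nabla f$ at $w$.
Subtracting a multiple of $\|\cdot\|^2$ leaves $H-H^T$ unchanged, so we may assume that $f$ is concave on a ball $\Y$ around $w$.
For $\X=\R^n$ and $c\in\Y$, the Lagrangian $\ip{x}{c-y}+f(y)$ has the saddle point $(\nabla f(c),c)$.
With $\ell(x)=\ip{g}{x}$, the conclusion \eqref{eq:main} reads $Hg=H^Tg$.
Hence every proof of Theorem~\ref{thm:main} either cites or re-proves the symmetry of second derivatives.
\end{example}

\begin{example}[Optimal Value with Kinks]\label{ex:kinks}
Minimize $cx+\frac12x^2$ over $\X=\{0\}\cup\{\pm1/j\mid j\ge1\}$.
The solution is a point of $\X$ nearest to $-c$, so $x^*(c)=-c+O(c^2)$ and Theorem~\ref{thm:main} applies at $c=0$.
However, $\lag^*$ has a kink wherever the nearest point is not unique.
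These kinks accumulate at $0$, so $\nabla\lag^*$ exists on no neighborhood of $0$ and the Schwarz--Young theorem does not apply.
\end{example}

\begin{example}[Continuous Dual Solution]\label{ex:dual}
Take $\X=[-1,1]$, $\Y=[-\frac14,\frac14]$, $\ell(x)=x$, $w=(0,0)$ and
\begin{equation}
  \lag(x,y,c,v)=cx+\tfrac12x^2+y(v-x^2)-\tfrac14y^4.
\end{equation}
On the compact set $\X\times\Y$, this polynomial is strictly convex in $x$ and strictly concave in $y$.
It therefore has a unique saddle point, which depends continuously on $(c,v)$ and equals $(0,0)$ at $w$.
Near $w$, the saddle point is interior, and stationarity gives
\begin{equation}
  x^*=-\frac{c}{1-2y^*},\qquad (y^*)^3=v-(x^*)^2.
\end{equation}
Thus $x^*=-c\,(1+o(1))$ as $(c,v)\to w$, so $x^*$ is differentiable at $w$ and the true gradient is $(-1,0)$.
On the other hand, $\Phi=(x,y)$ and $d=(1,0)$.
The second coordinate of $G_\tau$ is then
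\begin{equation}
  \frac{y^*(\tau,0)}{\tau}=-\frac{|\tau|^{2/3}}{\tau}\,(1+o(1)),
\end{equation}
which diverges as $\tau\to0$ from either side.
Calmness in Theorem~\ref{thm:main} therefore cannot be weakened to continuity.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The convergence of LPGD to the true gradient follows from \textbf{one saddle-point inequality summed around a parallelogram}.
No envelope theorem, Hessian or KKT system is required.
The argument also shows what is asked of the dual solution: it need not be differentiable, but when the primal solution is differentiable only at the given point, continuity does not suffice.

\appendix

\section{Limitations}\label{sec:limitations}

Like the original theorem, Theorem~\ref{thm:main} concerns exact solutions and gives no rate of convergence.
The proof relies on the inequalities \eqref{eq:saddle}.
It therefore does not cover states that are merely stationary, which are allowed in equilibrium propagation but not in LPGD.

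\section{Extension to General Loss Functions}\label{sec:general}

The proof in \citet{paulus2024} also allows a loss $L(x,y)$ on both variables. This case follows from Theorem~\ref{thm:main}.
Let $\lag=\ip{x}{c}+\ip{y}{c'}+\Omega(x,y,v)$ be $\cC^2$, with $w=(c,c',v)$, and let $z^*$ be differentiable at $w$.
Write $(g,h)=\nabla L(z^*(w))$, $d_x=(g,0,0)$ and $d_y=(0,h,0)$.
The update is \eqref{eq:G} with $d=d_x+d_y$.
It converges to $Ad_x+Ad_y$, where $A$ is the Jacobian of $u\mapsto\Phi(z^*(u),u)$ at $w$.

Theorem~\ref{thm:main} gives $Ad_x=\nabla_w\ip{g}{x^*(w)}$.
Now apply it at the point $-w$ to the Lagrangian $(y,x,u)\mapsto-\lag(x,y,-u)$, whose saddle point is $(y^*(-u),x^*(-u))$, with the loss $\ip{h}{y}$.
This gives $-Ad_y=-\nabla_w\ip{h}{y^*(w)}$.
By the chain rule, $Ad_x+Ad_y=\nabla_wL(z^*(w))$.

\section{Proofs}\label{sec:proofs}

\begin{restated}{Lemma~\ref{lem:exchange}}
For all $a,b\in U$ there is $\xi\in[a,b]$ such that
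$\lag^*(b)-\lag^*(a)\le\ip{\Phi(x^*(a),y^*(b),\xi)}{b-a}$.
\end{restated}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
The right inequality in \eqref{eq:saddle} at $b$ and the left one at $a$ give
\[
  \lag^*(b)-\lag^*(a)\le\lag(x^*(a),y^*(b),b)-\lag(x^*(a),y^*(b),a).
\]
Apply the mean value theorem in the last argument.
\end{proof}

\begin{restated}{Lemma~\ref{lem:average}}
If $u$ and $u+\tau d$ lie in $U$, then
$\lag^*(u+\tau d)-\lag^*(u)=\int_0^\tau\varphi(u+td)\,\mathrm{d}t$.
\end{restated}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
For $s<t$ between $0$ and $\tau$, apply \eqref{eq:exchange} to $u+sd$ and $u+td$ in both orders:
\[
  (t-s)\,\varphi(u+td)\le\lag^*(u+td)-\lag^*(u+sd)\le(t-s)\,\varphi(u+sd).
\]
So $t\mapsto\varphi(u+td)$ is nonincreasing, hence Riemann integrable.
Summing over any partition places the increment of $\lag^*$ between the lower and upper Riemann sums.
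\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
Suppose that $\lag\in\cC^2$, that $x^*$ is differentiable at $w$, and that $y^*$ is calm at $w$. Then \eqref{eq:main} holds.
\end{restated}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the chain rule, $p\coloneqq\nabla_w\ell(x^*(w))=\nabla\varphi(w)$.
In view of \eqref{eq:updates}, we must show that $G_\tau\to p$ as $\tau\to0$ from either side.
Fix $e$ and let $\tau\to0$ in \eqref{eq:loop}.

Since $\varphi$ is differentiable at $w$, the integrand is $\tau\ip{p}{e}+o(\tau)$ uniformly for $|t|\le|\tau|$.
The integral is thus $\tau^2\ip{p}{e}+o(\tau^2)$.

Let $M$ be a calmness constant of $y^*$ that also bounds the norm of the Jacobian of $x^*$ at $w$. Then
\[
  \|y_1-y_0\|\le M\|\tau e\|,\qquad
  \|x_2-x_3\|\le M\|\tau e\|+o(\tau),\qquad
  \|\xi-w_0\|,\ \|\xi'-w_3\|\le\|\tau e\|.
\]
As $\lag\in\cC^2$, the map $\Phi$ has a Lipschitz constant $K$ near $(z^*(w),w)$.
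Comparing with $\tau G_\tau=\Phi(x_3,y_3,w_3)-\Phi(x_0,y_0,w_0)$, we obtain
\[
  \bigl\|\Phi(x_2,y_3,\xi')-\Phi(x_0,y_1,\xi)-\tau G_\tau\bigr\|\le C\|\tau e\|+o(\tau),
\]
where $C=2K(M+1)$ does not depend on $e$.

Dividing \eqref{eq:loop} by $\tau^2$ now gives
\[
  \ip{G_\tau-p}{e}\le C\|e\|^2+o(1).
\]
Take for $e$ the $i$th unit vector times $\pm\varepsilon$.
Then $\limsup_{\tau\to0}|(G_\tau-p)_i|\le C\varepsilon$ for every $\varepsilon>0$, so $G_\tau\to p$.
\end{proof}

\begin{restated}{Proposition~\ref{prop:smooth}}
Suppose that $x^*$ is $\cC^1$ near $w$. Then $G_\tau=\frac1\tau\int_0^\tau\nabla\varphi(w+td)\,\mathrm{d}t$ for all small $\tau\ne0$, and \eqref{eq:main} holds.
\end{restated}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Denote the average by $p_\tau$.
Fix a small $\tau$ and let $e\to0$ in \eqref{eq:loop}.
Since $\varphi$ is $\cC^1$, the integral is $\tau^2\ip{p_\tau}{e}+o(\|e\|)$.
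By continuity of $y^*$ at $w$ and of $x^*$ at $w_3$, we have $(y_1,\xi)\to(y_0,w_0)$ and $(x_2,\xi')\to(x_3,w_3)$.
The difference of the two values of $\Phi$ therefore tends to $\tau G_\tau$.
Hence $\ip{G_\tau-p_\tau}{e}\le o(\|e\|)$, which forces $G_\tau=p_\tau$.
Finally, $p_\tau\to\nabla\varphi(w)=\nabla_w\ell(x^*(w))$ as $\tau\to0$.
\end{proof}

\begin{lemma}[Equation~\eqref{eq:updates}]\label{lem:updates}
If $z^*$ is continuous at $w$ and at $w\pm\tau d$, then $\widetilde\ell_\tau$ and $\widetilde\ell^{\,\tau}$ are differentiable at $w$, with gradients $G_\tau$ and $G_{-\tau}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:updates}]
Let $a$ be one of these three points and let $b\to a$.
Applying \eqref{eq:exchange} in both orders bounds $\lag^*(b)-\lag^*(a)$ from above and below by $\ip{\Phi(z^*(a),a)}{b-a}+o(\|b-a\|)$.
Thus $\nabla\lag^*(a)=\Phi(z^*(a),a)$, and the claim follows from \eqref{eq:envelope}.
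\end{proof}

\end{document}
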